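# A short proof of the optimal rates for closeness to target in quality engineering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response has mean $f(x,z)$ and variance $g(z)$. Carroll and Hall determined how accurately one can estimate the setting $(x_0,z_0)$ that minimizes the variance and puts the mean on target, when $f$ has $\nu_1>1$ derivatives, $g$ has $\nu_2>2$, and the equations defining the setting have unique simple roots. We give a short, self-contained proof of their theorem. The upper bounds need only four error moments, and the lower bounds are for normal errors. Their further assertion of optimality for $\nu_1<\nu_2/(\nu_2+1)$ is false, and for the lattice design we prove the correct rate for $z_0$ in that range.

*Key words and phrases.* Difference-based estimation, minimax rate, moment matching, quality control, variance function.

## 1. Introduction

We consider the "closeness to target" problem of Box (1988), in the nonparametric form studied by Carroll and Hall (1990). The output of a process has mean $f(x,z)$ and variance $g(z)$, where $x$ and $z$ can be set by an operator. One seeks the minimizer $z_0$ of $g$, and then the solution $x_0$ of $f(x_0,z_0)=\tau_0$ for a given target $\tau_0$. Both functions are unknown, and the data are $N$ responses on a square lattice of settings.

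Let $f$ have $\nu_1>1$ derivatives and $g$ have $\nu_2>2$, in the Hölder sense. Let $z_0$ and $x_0$ be unique, simple zeros of $g'$ and $f(\cdot,z_0)-\tau_0$. The main theorem of Carroll and Hall says that there are estimators with

$$|\hat z_0-z_0|=O_p\big(N^{-(\nu_2-1)/(2\nu_2+1)}\big),\tag{1.1}$$

$$|\hat x_0-x_0|=O_p\big\{\max\big(N^{-\nu_1/(2\nu_1+2)},\,N^{-(\nu_2-1)/(2\nu_2+1)}\big)\big\},\tag{1.2}$$

and that these rates are minimax optimal under normal errors.

Our proof uses different estimators, which are suggested by two identities. First, independent responses $Y,Y'$ at $(x,z)$ and $(x',z)$ satisfy

$$E\{\tfrac12(Y-Y')^2\}=g(z)+\tfrac12\{f(x,z)-f(x',z)\}^2.\tag{1.3}$$

Disjoint pairs of neighbours therefore give independent, nearly unbiased observations of $g$. One regression lemma then serves for both $f$ and $g$, and there are no dependent residuals to analyse. Second,

$$z_0=\int_0^1 I\{g'(z)<0\}\,dz.\tag{1.4}$$

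When an estimator of $g'$ is substituted in (1.4), the expectation of the error can be taken under the integral sign. Only *pointwise* mean squared errors are then needed. We do not have to estimate $g''$, make the estimators differentiable, or prove uniform convergence. The same device gives $x_0$.

The argument also covers rough means. Put

$$h_1=N^{-1/(2\nu_1+2)},\qquad h_2=\max\big(N^{-1/(2\nu_2+1)},\,N^{-\nu_1/\nu_2}\big).\tag{1.5}$$

For the lattice design with normal errors, we show that the optimal rate for $z_0$ is $h_2^{\nu_2-1}$ for all $\nu_1>0$ and $\nu_2>2$. This equals the rate in (1.1) exactly when

$$\nu_1\ge \nu_2/(2\nu_2+1).\tag{1.6}$$

Carroll and Hall give, in their (1.5), the rate obtained by replacing $\nu_1$ with $\nu_1/(\nu_1+1)$ in $h_2$. It agrees with ours if $\nu_1\ge\nu_2/(\nu_2+1)$, and is strictly slower otherwise. Thus their rate is always attainable, but their claim that it is optimal for $\nu_1<\nu_2/(\nu_2+1)$ is false. In that range we prove the corrected statement. Results (1.1) and (1.2) are unaffected.

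The closest earlier work is that of Wang, Brown, Cai and Levine (2008), who found and corrected the same error in Hall and Carroll (1989). Cai, Levine and Wang (2009) treat several dimensions. These papers concern values of the variance function rather than optimal settings. From Wang et al. we take the idea of using differences to beat residuals, and the idea of hiding variance in a random mean with matched normal moments. They bound the resulting distance by estimating an infinite Hermite series term by term. We need just one Taylor remainder, as in the replacement method of Lindeberg (1922).

Difference-based variance estimation goes back to von Neumann (1941); see also Müller and Stadtmüller (1987). Local polynomials and two-point lower bounds are standard [Stone (1980), Tsybakov (2009)]. Dette, Neumeyer and Pilz (2006) used a smoothed form of (1.4) to invert a monotone regression function, and our analysis of it resembles that of plug-in classifiers [Audibert and Tsybakov (2007)]. For the minimizer of an ordinary regression function there are recursive estimators, due to Tsybakov (1990) and Akhavan, Gogolashvili and Tsybakov (2022). The first requires the design density. The second loses a logarithmic factor through a uniform bound, and that paper also uses sample splitting for a second stage, as we do.

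Section 2 proves the upper bounds, Section 3 the lower bounds, and Section 4 treats random designs. No result of the papers just mentioned is assumed.

## 2. Fixed design case

Let $N=n^2$ and suppose that we observe

$$Y_{ij}=f(i/n,j/n)+g(j/n)^{1/2}\varepsilon_{ij},\qquad 1\le i,j\le n.\tag{2.1}$$

The errors are independent, with $E\varepsilon_{ij}=0$, $E\varepsilon_{ij}^2=1$ and $E\varepsilon_{ij}^4$ bounded by a fixed constant.

For $\nu>0$ put $\langle\nu\rangle=\lceil\nu\rceil-1$. For a function $\mu$ on $[0,1]^p$, let $\|\mu\|_\nu$ be the least $B$ such that all partial derivatives $\mu^{(\alpha)}$ of order $|\alpha|\le\langle\nu\rangle$ are bounded by $B$, and those of order $\langle\nu\rangle$ satisfy

$$|\mu^{(\alpha)}(u)-\mu^{(\alpha)}(v)|\le B\sum_{l=1}^p|u_l-v_l|^{\nu-\langle\nu\rangle}.$$

Fix $\nu_1,\nu_2,B>0$, and set

$$\mathscr C_1=\{f:\|f\|_{\nu_1}\le B\},\qquad \mathscr C_2=\{g\ge0:\|g\|_{\nu_2}\le B\}.$$

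Throughout, $n$ is sufficiently large, and $C$ denotes positive constants that depend only on the fixed parameters, never on $n$, $f$ or $g$.

We divide the data into two independent parts. For $1\le k\le n/3$ and $1\le j\le n$, the responses $Y_{3k,j}$ are used for $f$, and the variables

$$V_{kj}=\tfrac12(Y_{3k-1,j}-Y_{3k-2,j})^2$$

are used for $g$. Let $\hat f$ and $\hat g$ be piecewise polynomial least squares fits to these two parts, on windows of widths of order $h_1$ and $h_2$. The windows are specified in the proof of Theorem 2.1. Derivatives of the fits are taken piece by piece.

**THEOREM 2.1.** *Let $f\in\mathscr C_1$.*

(i) *If $0\le g\le B$ and $r+s<\nu_1$, then*

$$\sup_{0\le x,z\le1}E\{\hat f^{(r,s)}(x,z)-f^{(r,s)}(x,z)\}^2\le Ch_1^{2(\nu_1-r-s)}.$$

(ii) *If $g\in\mathscr C_2$, $\nu_2\ge\frac12$ and $t<\nu_2$, then*

$$\sup_{0\le z\le1}E\{\hat g^{(t)}(z)-g^{(t)}(z)\}^2\le Ch_2^{2(\nu_2-t)}.$$

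**REMARK 2.1.** If $f$ is known, it can be subtracted from the data. Part (ii) then holds with $h_2=N^{-1/(2\nu_2+1)}$.

**REMARK 2.2.** The condition $\nu_2\ge\frac12$ is automatic in the control problem. Carroll and Hall do not state it in their minimax results for $g$, but it is needed there too. If $\nu_2<\frac12$ and $f=0$, then $g$ can be estimated with error of order $n^{-1/2}$ at a level $j/n$. Midway between two levels, it can be changed by an amount of order $n^{-\nu_2}$ without affecting the data. The usual rate $n^{-2\nu_2/(2\nu_2+1)}$ lies strictly between these two.

We turn to the settings. Say that a function $\mu$ on $[0,1]$ has a *$\gamma$-crossing at $u_0$*, where $\gamma>0$, if $\mu(u_0)=0$ and, for one fixed choice of sign,

$$\pm\,\mu(u)/(u-u_0)\ge\gamma\qquad\text{for all }u\ne u_0.$$

The following version of (1.4) allows for either sign:

$$R(\mu)=\int_0^1 I\big[\{\mu(1)-\mu(0)\}\,\mu(u)<0\big]\,du.$$

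Our estimators are

$$\hat z_0=R(\hat g'),\qquad \hat x_0=R\{\hat f(\cdot,\hat z_0)-\tau_0\}.$$

**THEOREM 2.2.** *Fix $\gamma>0$. Let $f\in\mathscr C_1$, $g\in\mathscr C_2$ and $\nu_2>1$, and suppose that $g'$ has a $\gamma$-crossing at $z_0$. Then*

$$E|\hat z_0-z_0|\le Ch_2^{\nu_2-1}.\tag{2.2}$$

*If also $\nu_1\ge1$ and $f(\cdot,z_0)-\tau_0$ has a $\gamma$-crossing at $x_0$, then*

$$E|\hat x_0-x_0|\le C\max\big(h_1^{\nu_1},h_2^{\nu_2-1}\big).\tag{2.3}$$

**REMARK 2.3.** Suppose that $\mu$ is continuously differentiable on $[0,1]$, vanishes only at $u_0$, and has $\mu'(u_0)\neq0$. Then $\mu(u)/(u-u_0)$ extends to a continuous function without zeros, so $\mu$ has a $\gamma$-crossing for some $\gamma$. Since (1.6) holds when $\nu_1>1$, Theorem 2.2 and Markov's inequality give (1.1) and (1.2).

**REMARK 2.4.** The original proof gives bounds in probability, and the number of error moments it requires tends to infinity as $\nu_2\downarrow2$. Here four moments give bounds in mean.

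**PROOF OF THEOREM 2.1.** Both parts follow from one lemma. Divide $[0,1]^p$ into $m^p$ *cells*, which are products of intervals $((l-1)/m,\,l/m]$, with $0$ added to the first interval.

**LEMMA 2.1.** *Let $\|\mu\|_\nu\le B$. Let $V_k$ be independent variables attached to points $u_k\in[0,1]^p$, not necessarily distinct, with $|EV_k-\mu(u_k)|\le b$ and $\operatorname{var}V_k\le\sigma^2$. Suppose that each cell contains at least $M\ge1$ of the points, and that $m$ exceeds a constant depending on $\nu$ and $p$. Then there is a piecewise polynomial least squares fit $\hat\mu$ such that, for all $u\in[0,1]^p$ and $|\alpha|<\nu$,*

$$E\{\hat\mu^{(\alpha)}(u)-\mu^{(\alpha)}(u)\}^2\le Cm^{2|\alpha|}\big(m^{-2\nu}+b^2+\sigma^2/M\big).$$

*Proof.* All polynomials here have degree at most $\langle\nu\rangle$. They form a finite-dimensional space, so there is a $K\ge1$ with $\max|Q^{(\alpha)}|\le K\max|Q|$ on $[0,1]^p$ for every polynomial $Q$ and every $\alpha$. Put $L=\lceil2pK\rceil$ and assume $m\ge L$.

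Retain exactly $M$ points in each cell. For each cell choose a cube $W$ that contains it and consists of $L^p$ cells. On that cell, let $\hat\mu$ be the least squares polynomial for the retained observations in $W$. Sums below run over those observations.

Let $S=\sup_W|Q|$. By rescaling, $|Q^{(\alpha)}|\le K(m/L)^{|\alpha|}S$ on $W$. In particular, $Q$ varies by at most $pKS/L\le S/2$ over any cell of $W$. Hence $|Q|\ge S/2$ throughout some cell, and $\sum Q(u_k)^2\ge MS^2/4$. Therefore

$$Q^{(\alpha)}(u)^2\le Cm^{2|\alpha|}M^{-1}\sum Q(u_k)^2,\qquad u\in W.\tag{2.4}$$

This shows that the fit is unique, so that $\hat\mu^{(\alpha)}(u)=\sum w_kV_k$ with nonrandom weights. Least squares is an orthogonal projection, so the sum of squared fitted values is at most $\sum V_k^2$, whatever the data. Applying (2.4) to the fitted polynomial thus gives

$$\sum w_k^2\le Cm^{2|\alpha|}/M,\qquad\text{and hence}\qquad\sum|w_k|\le Cm^{|\alpha|}$$

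by the Cauchy–Schwarz inequality. The first of these bounds controls the variance.

For the bias, let $T$ be the Taylor polynomial of $\mu$ at $u$. Then $|\mu-T|\le Cm^{-\nu}$ on $W$. The fit reproduces polynomials, so $\sum w_kT(u_k)=\mu^{(\alpha)}(u)$. The absolute bias is therefore

$$\Big|\sum w_k\{EV_k-T(u_k)\}\Big|\le Cm^{|\alpha|}(b+m^{-\nu}),$$

and the lemma is proved.

Put $m_l=\lfloor1/h_l\rfloor$ for $l=1,2$. For (i), apply the lemma to the $Y_{3k,j}$, with $p=2$, $m=m_1$, $b=0$ and $\sigma^2=B$. Since $nh_1\to\infty$, we may take

$$M=\lfloor n/(3m_1)\rfloor\lfloor n/m_1\rfloor\ge C^{-1}n^2h_1^2=C^{-1}h_1^{-2\nu_1}.$$

For (ii), apply it to the $V_{kj}$, attached to the points $j/n$, with $p=1$ and $m=m_2$. These variables are independent, and their variances are bounded by the fourth moment assumption. By (1.3) and (1.5),

$$|EV_{kj}-g(j/n)|\le B^2n^{-2\min(\nu_1,1)}\le B^2h_2^{\nu_2}.$$

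Since $\nu_2\ge\frac12$, we have $nh_2\ge1$, and we may take

$$M=\lfloor n/3\rfloor\lfloor n/m_2\rfloor\ge C^{-1}n^2h_2\ge C^{-1}h_2^{-2\nu_2}.\qquad\square$$

**PROOF OF THEOREM 2.2.** Again one lemma is used twice.

**LEMMA 2.2.** *Let $\mu$ have a $\gamma$-crossing at $u_0$. Let $\hat\mu$ be a jointly measurable random function with $E\{\hat\mu(u)-\mu(u)\}^2\le\eta^2$ for each $u\in[0,1]$, where $\eta>0$. Then $E|R(\hat\mu)-u_0|\le6\eta/\gamma$.*

*Proof.* Since $R(-\hat\mu)=R(\hat\mu)$, we may suppose that the crossing is upward. Then $\mu(1)-\mu(0)\ge\gamma$, so the event $\hat\mu(1)\le\hat\mu(0)$ has probability at most $2\eta/\gamma$ by Markov's inequality. On this event the error is at most $1$. Off it,

$$R(\hat\mu)-u_0=\int_0^1\big[I\{\hat\mu(u)<0\}-I(u<u_0)\big]\,du.$$

The integrand vanishes unless $|\hat\mu(u)-\mu(u)|\ge\gamma|u-u_0|$. By Fubini's theorem and Chebyshev's inequality,

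$$E|R(\hat\mu)-u_0|\le\frac{2\eta}{\gamma}+\int_{-\infty}^{\infty}\min\Big(1,\frac{\eta^2}{\gamma^2v^2}\Big)\,dv=\frac{6\eta}{\gamma},$$

which proves the lemma.

Taking $\mu=g'$ and using Theorem 2.1(ii), we obtain (2.2). Next, condition on $\hat z_0$, which is independent of $\hat f$. Since $\nu_1\ge1$, we have $|f(x,\hat z_0)-f(x,z_0)|\le B|\hat z_0-z_0|$. By Theorem 2.1(i), for every $x$ the conditional root mean squared error of $\hat f(x,\hat z_0)$ as an estimator of $f(x,z_0)$ is at most

$$\eta=Ch_1^{\nu_1}+B|\hat z_0-z_0|.$$

The lemma gives $E(|\hat x_0-x_0|\mid\hat z_0)\le6\eta/\gamma$. Taking expectations and using (2.2) proves (2.3). $\square$

## 3. Optimal rates of convergence

We use the function classes of Carroll and Hall. Fix $0<\delta<\frac12$ and $0<c,d<B/2$.

For $\nu_2>2$, let $\mathscr D_2$ consist of those $g\in\mathscr C_2$ with $c/2\le g''\le2c$ whose derivative vanishes at some $z_0\in[\delta,1-\delta]$. For $\nu_1>1$, let $\mathscr D_1$ consist of those $f\in\mathscr C_1$ for which $|f^{(1,0)}|$ and $|f^{(0,1)}|$ take values in $[d/2,2d]$, and $f(x,z)=\tau_0$ has a solution $x$ for each $z\in[\delta,1-\delta]$. Theorem 2.2 holds uniformly over these classes, with $\gamma=\min(c,d)/2$.

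A lower bound over $\mathscr D_1$ presupposes that the constants are compatible, since the class is empty if $|\tau_0|>B$. We assume that $\mathscr D_1$ has an interior point in the norm $\|\cdot\|_{\nu_1}$. If $|\tau_0|+d\le B$, for example, then $\tau_0+d(x-\frac12)+\frac34d(z-\frac12)$ is such a point.

Fix $(x_*,z_*)\in(0,1)^2$ and consider four problems. In each of them, Section 2 shows that the rate $\rho_n$ is attained uniformly over the class.

| | Parameter $\theta$ | Conditions | Class of $(f,g)$ | Rate $\rho_n$ |
|---|---|---|---|---|
| (a) | $f^{(r,s)}(x_*,z_*)$ | $r+s<\nu_1$ | $\mathscr C_1\times\mathscr C_2$ | $h_1^{\nu_1-r-s}$ |
| (b) | $g^{(t)}(z_*)$ | $t<\nu_2,\ \nu_2\ge\frac12$ | $\mathscr C_1\times\mathscr C_2$ | $h_2^{\nu_2-t}$ |
| (c) | $z_0$ | $\nu_2>2$ | $\mathscr C_1\times\mathscr D_2$ | $h_2^{\nu_2-1}$ |
| (d) | $x_0$ | $\nu_1>1,\ \nu_2>2$ | $\mathscr D_1\times\mathscr D_2$ | $\max(h_1^{\nu_1},h_2^{\nu_2-1})$ |

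**THEOREM 3.1.** *Let the errors in (2.1) be standard normal. In each of problems* (a)–(d) *there is an $a>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{f,g}\ P_{f,g}\big(|\hat\theta-\theta|>a\rho_n\big)>0,\tag{3.1}$$

*where the infimum is over all estimators. In problems* (a) *and* (d)*, and in* (b) *and* (c) *under condition (1.6), this holds for every $a>0$.*

**REMARK 3.1.** It follows that the maximal mean squared error of any estimator is at least a constant multiple of $\rho_n^2$. When (3.1) holds for every $a$, the relation $\sup P_{f,g}(|\hat\theta-\theta|>a_n\rho_n)\to0$ forces $a_n\to\infty$. This is the form of optimality stated by Carroll and Hall for (1.1) and (1.2). Under (1.6) the proof for (b) uses only $f=0$, so the rate in Remark 2.1 is optimal as well.

**REMARK 3.2.** For $\nu_1<\nu_2/(\nu_2+1)$, Theorems 2.1 and 2.2 contradict inequality (3.3) of Carroll and Hall and the converse to their (3.4). Their proof requires $E\{X/(e^{2X}+1)\}\ne0$ for some $X\sim N(v,v)$. This expectation is a multiple of the integral of the odd function $xe^{-x^2/(2v)}/\cosh x$, so it is always zero. Wang et al. (2008, Remark 5) made this observation about the 1989 paper.

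**PROOF OF THEOREM 3.1.** Let $\pi_0,\pi_1$ be densities of the data under which $\theta$ equals $\theta_0,\theta_1$, respectively. Each may come from one member of the class, or from a finite mixture of members with the same value of $\theta$. If $|\theta_0-\theta_1|>2a\rho_n$, the two events $|\hat\theta-\theta_l|\le a\rho_n$ are disjoint. This gives Le Cam's bound

$$\sup_{f,g}P_{f,g}(|\hat\theta-\theta|>a\rho_n)\ge\frac12\int\min(\pi_0,\pi_1)\ge\frac14\Big(\int\sqrt{\pi_0\pi_1}\Big)^2,\tag{3.2}$$

the last step by the Cauchy–Schwarz inequality.

*The alternatives.* Put $H(z)=B/2+(c/2)(z-\frac12)^2$. This is an interior point of $\mathscr C_2$, and of $\mathscr D_2$ when $\nu_2>2$. Let $F=0$ in (a)–(c), and let $F$ be an interior point of $\mathscr D_1$ in (d). In (c) and (d) take $z_*=\frac12$, and in (d) let $x_*$ solve $F(x_*,\frac12)=\tau_0$.

Choose a smooth $\psi\ge0$ that vanishes outside $[-1,1]$ and equals $e^u$ near $u=0$. For fixed $A\ge1$ put

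$$U(x,z)=\kappa(Ah_1)^{\nu_1}\psi\Big(\frac{x-x_*}{Ah_1}\Big)\psi\Big(\frac{z-z_*}{Ah_1}\Big),\qquad G(z)=\kappa(Ah_2)^{\nu_2}\psi\Big(\frac{z-z_*}{Ah_2}\Big).$$

Once $Ah_1,Ah_2\le1$, the norms $\|U\|_{\nu_1}$ and $\|G\|_{\nu_2}$ are at most $C\kappa$, with $C$ independent of $A$. We may thus fix $\kappa>0$, independently of $A$, so that $(F+U,H)$ and $(F,H+G)$ belong to the class for large $n$. Starting from $(F,H)$, the parameter changes as follows.

(a) Adding $U$ changes $\theta$ by $\kappa(Ah_1)^{\nu_1-r-s}$.

(b) Adding $G$ changes $\theta$ by $\kappa(Ah_2)^{\nu_2-t}$.

(c) Adding $G$ makes $g'(\frac12)=\kappa(Ah_2)^{\nu_2-1}$. Since $|g''|\le2c$, it moves $z_0$ by at least $\kappa(Ah_2)^{\nu_2-1}/(2c)$.

(d) In the same way, adding $U$ moves $x_0$ by at least $\kappa(Ah_1)^{\nu_1}/(2d)$. Adding $G$ instead moves $x_0$ by at least a quarter of the change in $z_0$. This follows from the mean value theorem, because $F(x_0,z_0)$ remains equal to $\tau_0$ and $|F^{(0,1)}/F^{(1,0)}|\ge\frac14$.

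In each problem, then, some alternative changes $\theta$ by more than $2a\rho_n$. Here $a$ is a positive constant when $A=1$, and can be made as large as we please by increasing $A$. It remains to bound (3.2) away from zero.

*Problem* (a)*, and all problems under (1.6).* Note that (1.6) always holds in (d). The affinity $\int\sqrt{\pi_0\pi_1}$ is multiplicative over independent observations. For normal laws with common variance $v$ and means differing by $\Delta$, it equals $\exp\{-\Delta^2/(8v)\}$. For a common mean and variances $v,v'$, it equals

$$\Big\{1+\frac{(v-v')^2}{4vv'}\Big\}^{-1/4}\ge\exp\Big\{-\frac{(v-v')^2}{16vv'}\Big\}.$$

All our variances are at least $B/2$. So the affinity between $(F,H)$ and either alternative is at least $e^{-C\Sigma}$, where $\Sigma$ is the sum of $U^2$ or of $G^2$ over the design points. Counting the points in the supports, and using $nh_1\ge1$ or $nh_2\ge1$, we obtain respectively

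$$\Sigma\le Cn^2(Ah_1)^{2\nu_1+2}=CA^{2\nu_1+2},\qquad \Sigma\le Cn^2(Ah_2)^{2\nu_2+1}=CA^{2\nu_2+1}.\tag{3.3}$$

Only the last equality uses (1.6). Neither bound depends on $n$, so (3.1) holds for every $a$.

*Problems* (b) *and* (c) *when (1.6) fails.* Now $\nu_1<\frac12$. Take $A=1$, so that $0\le G\le C\kappa n^{-2\nu_1}$. We shall imitate the extra variance $G$ by a random mean.

Fix an integer $q>2/\nu_1$, and let $Z$ be standard normal, with density $\varphi$. There is a variable $\xi$, taking finitely many values, whose first $q$ moments are those of $Z$. Otherwise the vector $E(Z,\dots,Z^q)$ would lie outside the convex hull of the curve $\{(v,\dots,v^q):v\in\mathbb R\}$. A separating hyperplane would then give a nonconstant polynomial $Q\ge0$ with $EQ(Z)=0$, which is impossible.

Let $\xi_{ij}$ be independent copies of $\xi$. Let $f_\xi$ be the piecewise bilinear function equal to $G(j/n)^{1/2}\xi_{ij}$ at $(i/n,j/n)$, for $1\le i,j\le n$, and equal to zero on the axes. It is bounded by $\eta=C\kappa^{1/2}n^{-\nu_1}$. A step of length $w$ in either coordinate changes it by at most $2\eta\min(1,nw)\le2\eta(nw)^{\nu_1}$. After reducing $\kappa$ if necessary, every realization of $f_\xi$ therefore lies in $\mathscr C_1$.

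Let $\pi_0$ be the mixture density for $(f_\xi,H)$, and $\pi_1$ the density for $(0,H+G)$. As $\theta$ depends only on $g$, its two values are separated as before. Under both densities the responses are independent. The variable $Y_{ij}/H(j/n)^{1/2}$ is distributed as $\varepsilon+b\xi$ under $\pi_0$ and as $\varepsilon+bZ$ under $\pi_1$, where $\varepsilon$ is an independent standard normal variable and

$$b=\{G(j/n)/H(j/n)\}^{1/2}\le Cn^{-\nu_1}.$$

Taylor's formula with integral remainder gives

$$\int\Big|\varphi(y-v)-\sum_{k<q}\frac{(-v)^k}{k!}\varphi^{(k)}(y)\Big|\,dy\le\frac{|v|^q}{q!}\int|\varphi^{(q)}|.$$

Put $v=b\xi$ and $v=bZ$ in turn, and take expectations. The two sums have the same expectation, so

$$\int|E\varphi(y-b\xi)-E\varphi(y-bZ)|\,dy\le Cb^q.$$

The $L^1$ distance between product densities is at most the sum of the distances between their factors. Hence $\int|\pi_0-\pi_1|\le Cn^{2-q\nu_1}\to0$. Thus $\int\min(\pi_0,\pi_1)\to1$, and (3.2) completes the proof. $\square$

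## 4. Random design case

Lemma 2.1 requires only that each cell contain enough points, so little changes when the design is random. Suppose that

$$Y_i=f(x_i,z_i)+g(z_i)^{1/2}\varepsilon_i,\qquad1\le i\le N.$$

The $(x_i,z_i)$ are independent, with a common density on $[0,1]^2$ lying between two fixed positive constants. The density need not be smooth. Given the design, the errors satisfy the conditions of Section 2. Put $n=N^{1/2}$, and retain the definitions of $h_l$ and $m_l$.

**THEOREM 4.1.** *In this model there are estimators for which Theorems 2.1 and 2.2 hold. If the errors are standard normal and independent of the design, then (3.1) holds for every $a>0$ in problems* (a) *and* (d)*, and in* (b) *and* (c) *under condition (1.6).*

**REMARK 4.1.** In particular, (1.1) and (1.2) remain the optimal rates. We do not claim optimality in (b) and (c) when (1.6) fails. A random design contains unusually close pairs of points, and these yield faster rates in related models; see Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026).

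**PROOF OF THEOREM 4.1.** Use one half of the sample for $f$, and count its points in each of the $m_1^2$ cells. Use the other half for $g$, and count its points in each of $J=m_2\lceil n/m_2\rceil$ strips, obtained by dividing the $z$-axis equally. Here $n\le J\le2n$, because $\nu_2\ge\frac12$ gives $m_2\le n$.

These $O(N)$ counts are binomial, with means at least $C^{-1}n^2h_1^2$ and $C^{-1}n$, respectively. Both quantities grow as positive powers of $N$. By Chernoff's bound, a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. So for a small fixed $\beta>0$, every cell contains at least $\beta n^2h_1^2$ points and every strip at least $4\ell$, where $\ell=\lceil\beta n\rceil$, except with probability smaller than any power of $N^{-1}$. If the condition fails for either half, set the corresponding estimator equal to zero. This contributes negligibly to its risk.

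Otherwise, condition on the design. For $f$, Lemma 2.1 applies as before. For $g$, take $4\ell$ points in each strip, order them by $x$, and pair the first with the second, the third with the fourth, and so on. The $2\ell$ gaps in $x$ sum to at most $1$, so at least $\ell$ of them are at most $1/\ell$. For each such pair, at $(x,z)$ and $(x',z')$, attach $V=\frac12(Y-Y')^2$ to the point $z$. Conditionally, these variables are independent with bounded variances, and

$$\begin{aligned}|EV-g(z)|&\le\tfrac12|g(z')-g(z)|+\tfrac12\{f(x,z)-f(x',z')\}^2\\&\le C\big(n^{-\min(\nu_2,1)}+n^{-2\min(\nu_1,1)}\big)\le Ch_2^{\nu_2}.\end{aligned}$$

The last step uses $h_2\ge n^{-1}$ and $h_2^{\nu_2}\ge\max(n^{-1},n^{-2\nu_1})$. Each of the $m_2$ cells of the $z$-axis receives at least $\ell J/m_2\ge\beta n^2h_2$ of the variables. Lemma 2.1 now gives Theorem 2.1. Theorem 2.2 follows, since the only properties of $\hat f$ and $\hat g$ used in its proof were Theorem 2.1 and their independence.

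For the lower bounds, use the same alternatives $U$ and $G$. The affinity of the joint laws is the expectation of the conditional affinity. By Jensen's inequality it is at least $e^{-CE\Sigma}$. Since the design density is bounded, $E\Sigma$ satisfies the bounds in (3.3), and (3.2) applies. $\square$
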